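# Sharp Accuracy Limits of Size-Independent Coupling Rules in Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An oscillator network can be steered toward a phase pattern by a local rule that computes the signed weight of each edge from the target phases of its two endpoints. One such rule is known to stabilize traveling waves at every size $N>4$. We ask how accurately any bounded rule of this kind can realize unseen random targets, and we determine the optimum as $N\to\infty$. Every nonzero reciprocal rule leaves its stable states with a mean-square phase error of at least $2/N$, whatever its gain. For general rules, accuracy is tied to a shift of the collective frequency. If the shift is at most $\nu$ and perturbations contract at rate $\gamma$, the optimal mean-square error is $2\rho^2/N$, where $1/\rho-\rho=\nu/\gamma$. The lower bounds govern the entire error distribution and hold on all regular graphs of growing degree. Explicit trigonometric rules approach them on complete graphs and dense ring lattices. Finally, the only rule that locks every generic target exactly at all sizes is a cosecant, and none of its locked states attracts.

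## 1 Introduction

Gaits and other collective rhythms are specified by phase relations among interacting units. Two established routes impose such relations exactly. The first writes a phase offset into each connection, as in robotic pattern generators [2] and complex-valued associative memories [3]. The second keeps the weights real but computes them centrally from the whole pattern [4].

The Swarm-Inspired Emergent Synchronizer (SIES) of Chen et al. [1] suggests a third route. In its reduced phase model, the weight of an edge is a real number $A(\theta_i,\theta_j)$ determined by two target phases. The function $A$ knows neither the network size nor the rest of the target. Chen et al. prove that $A=\cos(\theta_j-\theta_i)+\sin(\theta_j-\theta_i)$ stabilizes the equally spaced traveling wave for all $N>4$. Their experiments also use random targets, which their theorem does not cover, and they report residual errors of a few degrees. How much error is unavoidable for a rule that sees only two targets at a time?

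The closest earlier results analyze a given rule or a given target. The cosine rule is the classical Hebbian prescription and recovers a uniformly spread pattern as $N\to\infty$ [5]. Nondegenerate steady states of a continuum model persist on large networks [6]. For twisted states on circulant networks, Khosravi Farsani [7] optimizes the decay margin at a prescribed frequency and bounds from above the error caused by unequal frequencies. We know of no lower bound on the error that applies to all rules.

Here we prove such a bound and show that it is sharp. The obstruction comes from the invariance of equilibrium stresses under linear maps, an idea familiar from rigidity theory [8] and affine formation control [9]. We show that this invariance converts the sampling fluctuations of a target into phase errors at a rate that no reciprocal rule can change. A frequency shift breaks the invariance, and we compute exactly how much accuracy it buys.

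## 2 Results

We write $\mathcal E$ for the root-mean-square phase error, in radians, after the best rotation and reflection. Target phases are independent and uniform unless stated otherwise. Precise statements are in Methods, and proofs are in the Supplementary Information (SI).

### 2.1 Reciprocal Rules Share a Universal Error Floor

A rule is reciprocal if $A(a,b)=A(b,a)$, the symmetry that results in [1] from tying the source and target projections. Theorem 1 shows that, at the stable states of any nonzero reciprocal rule, $N\mathcal E^2$ is asymptotically at least a $\chi^2_2$ variable, whose mean is $2$. No smoothness or stability margin is assumed, and the targets may have any density. The cosine rule attains the floor for uniform targets on complete graphs.

**Origin of the floor.** Represent the phases by unit vectors $x_i$. A state is locked at the intrinsic frequency when the weighted sum of the neighbors of each $x_i$ is parallel to $x_i$. This condition survives every invertible linear map $g$ of the plane. Moving each $x_j$ to $gx_j/|gx_j|$ therefore compensates exactly for multiplying its influence by $|gx_j|$.

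To first order, a modulation $\epsilon\cos2a$ of the target density thus displaces the phases by $-\epsilon\sin2a$, whatever the rule. A random target contains two such modulations, each with mean square $1/N$. SI Section A makes this heuristic rigorous, including for degenerate rules.

### 2.2 A Frequency Shift Buys Accuracy at an Exact Price

A nonreciprocal network can rotate faster or slower than its isolated nodes. Suppose that this shift is at most $\nu$ and that perturbations contract at rate $\gamma$. Theorem 2 shows that the optimal limit law of $N\mathcal E^2$ is $\rho^2\chi_2^2$, where

$$\frac1\rho-\rho=\frac{\nu}{\gamma},\qquad 0<\rho\le1. \tag{1}$$

A tenfold reduction of the error below the reciprocal floor thus requires a shift of at least $9.9\gamma$. The optimum is the same on complete graphs and on ring lattices of degree proportional to $N$.

**Explicit rules.** With $\delta=b-a$, define

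$$A_m(a,b)=\sum_{l=0}^{m-1}\Big[\Big(1-\sin\frac{\pi l}{2m}\Big)\cos(2l+1)\delta+\cos\frac{\pi l}{2m}\,\sin(2l+1)\delta\Big]. \tag{2}$$

The first member $A_1$ is the rule of [1]. Theorems 2 and 3 give the following limits on complete graphs.

| Rule | Shift | Contraction rate | Mean of the limit law of $N\mathcal E^2$ |
|---|---|---|---|
| $\cos\delta$ | $0$ | $1/4$ | $2$ |
| $A_1$ | $1/2$ | $1/4$ | $2$ |
| $A_2$ | $1/2$ | $0.177$ | $0.686$ |
| $A_m$ | $1/2$ | $\frac14\sin\frac{\pi}{2m}$ | $2m\tan^2\frac{\pi}{4m}\sim\frac{\pi^2}{8m}$ |
| Optimum at the shift and rate of $A_1$ | $1/2$ | $1/4$ | $2(\sqrt2-1)^2\approx0.343$ |

The rule of [1] therefore shifts the frequency without gaining accuracy. At the same shift and rate, its error can be reduced by any factor less than $1+\sqrt2$, and by no larger factor.

### 2.3 Exact Generalization Excludes Attraction

The constant in the error can be made arbitrarily small, but Theorem 4 shows that no nonzero bounded rule improves the order $N^{-1/2}$. If unbounded rules are admitted, exactly one rule, up to a multiple, locks all generic targets at all sizes: $A=1/\sin(b-a)$. This rule is antisymmetric. Such couplings are known to preserve phase-space volume [10, 11], so it cannot attract the network to any target.

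## 3 Discussion

Within the reduced phase model, residual error is a consequence of locality, and further training or capacity cannot remove it. Equation (1) identifies the resource that reduces it. The results also prove a separation between symmetric and direction-aware coefficients, a distinction studied experimentally in [1].

Three limitations should be noted. First, the trained SIES operator is state dependent and matrix valued, so our bounds do not apply to it. Second, the probabilistic results are asymptotic for a fixed rule, and they do not address basins of attraction. Third, the rate in (1) describes decay without transient growth. It equals the spectral gap for reciprocal rules but can be smaller for others. SI Section B.1 gives a weaker bound that permits transients. We do not determine the optimum under an eigenvalue condition alone.

## 4 Methods

### 4.1 Basic Formulations

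Consider simple undirected $d$-regular graphs on $N$ nodes, with $d\to\infty$ as $N\to\infty$. Let $W$ be the adjacency matrix divided by $d$, and let $P=\mathbf 1\mathbf 1^\top/N$. We call the graphs *dense* if, for some $c>0$ and all large $N$,

$$d\ge cN,\qquad \|W-P\|\le1-c .$$

Complete graphs are dense, as are ring lattices whose degree is a fixed fraction of $N$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *rule* is a bounded Borel function $A:\mathbb T^2\to\mathbb R$ that does not depend on $N$. The targets $\theta_1,\dots,\theta_N$ are independent with law $\mu$. The dynamics are

$$\dot\varphi_i=\omega_0+F_i(\varphi),\qquad F_i(\varphi)=\sum_jW_{ij}A(\theta_i,\theta_j)\sin(\varphi_j-\varphi_i). \tag{3}$$

On complete graphs this is the model of [1, Theorem 1].

A state is *locked with shift* $\Omega$ if $F(\varphi)=\Omega\mathbf 1$. Put $L(\varphi)=-DF(\varphi)$. The state is *stable* if no eigenvalue of $L(\varphi)$ has negative real part. It *contracts at rate* $\gamma$ if

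$$f^\top L(\varphi)f\ge\gamma|f|^2\quad\text{for all real }f\perp\mathbf 1 .$$

For $\gamma>0$, this implies local exponential stability modulo rotation. The error is defined by

$$\mathcal E(\varphi)^2=\min_{\sigma=\pm1,\ \alpha\in\mathbb T}\ \frac1N\sum_i\operatorname{dist}_{\mathbb T}(\sigma\varphi_i+\alpha,\theta_i)^2 .$$

The phase RMSE of [1] uses one choice of $\sigma$ and $\alpha$, so lower bounds on $\mathcal E$ apply to it as well.

### 4.2 Accuracy Theorems

**Theorem 1.** *Let $\mu$ have a density, and let $A$ be a reciprocal rule that is not $\mu\otimes\mu$-almost everywhere zero. For every $t>0$,*

$$\limsup_{N\to\infty}\ \mathbb P\big(\text{some stable locked state has }N\mathcal E^2\le t\big)\le1-e^{-t/2}.$$

**Theorem 2.** *Let $\mu$ be uniform, let $\gamma>0$ and $\nu\ge0$, and define $\rho$ by (1). Let $p_N(t)$ be the probability that some locked state has $|\Omega|\le\nu$, contracts at rate $\gamma$, and satisfies $N\mathcal E^2\le t$.*

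*(a) For every rule and every $t>0$, $\ \limsup p_N(t)\le1-e^{-t/(2\rho^2)}$.*

*(b) On dense graphs, for every $\varepsilon>0$ there is a rule such that $\liminf p_N(t)\ge1-e^{-t/(2\rho^2)}-\varepsilon$ for all $t>0$. It is a trigonometric polynomial in $b-a$, and it is reciprocal if $\nu=0$.*

**Theorem 3.** *Let $\mu$ be uniform and the graphs complete. With probability tending to one, $A_m$ has a locked state with shift $\frac12+o_P(1)$ that contracts at rate $\frac14\sin\frac\pi{2m}-o_P(1)$. Its error satisfies*

$$N\mathcal E^2\Rightarrow\tan^2\!\Big(\frac{\pi}{4m}\Big)\,\chi^2_{2m}.$$

*For $\cos(b-a)$, the same holds with shift $0$, rate $\frac14-o_P(1)$ and limit $\chi_2^2$.*

**Theorem 4.** *(a) Let $\mu$ be uniform. For every rule that is not almost everywhere zero, there is a constant $C$ such that, for all $t>0$,*

$$\limsup_{N\to\infty}\ \mathbb P\big(\text{some locked state has }N\mathcal E^2\le t\big)\le C\sqrt t .$$

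*(b) Call a target generic if no two of its phases are equal or antipodal. Let $A$ be any real function on generic pairs. Suppose that, for two different sizes $N\ge3$, every generic target is itself a locked state on the complete graph. Then $A(a,b)=C/\sin(b-a)$. Conversely, this function locks every generic target at every size, and none of its locked states is asymptotically stable modulo rotation.*

---

# Supplementary Information

We identify a function on $\mathbb T$ with its vector of values at $\theta_1,\dots,\theta_N$. The pairings $\langle f,g\rangle=\int fg\,d\mu$ and $\langle f,g\rangle_N=\frac1N\sum_if_ig_i$ are bilinear. The corresponding $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_N$. A bounded kernel $B$ defines a matrix and an operator,

$$B_N=\big(W_{ij}B(\theta_i,\theta_j)\big)_{ij},\qquad \mathsf Bf(a)=\int B(a,b)f(b)\,d\mu(b).$$

We write $M=\sup|A|$ and $z(a)=e^{\mathrm ia}$.

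Rotation and reflection of a locked state preserve $|\Omega|$ and $L(\varphi)$. A locked state with $N\mathcal E^2\le t$ may therefore be written as

$$\varphi=\theta+u,\qquad N\|u\|_N^2\le t .$$

We call such a state *accurate*. In the lower-bound proofs, all $O_P$ and $o_P$ estimates are uniform over accurate states.

## A Proof of Theorem 1

### A.1 Basic Formulas

Define $H=A\sin(b-a)$ and $K=A\cos(b-a)$, and put

$$\eta=\mathsf H1,\qquad\lambda=\mathsf K1,\qquad\mathsf L=\lambda-\mathsf K,\qquad\mathsf S=\lambda-\mathsf A .$$

Then $F(\theta)=H_N\mathbf 1$ and $L(\theta)=\operatorname{diag}(K_N\mathbf 1)-K_N$. Since $K\pm\mathrm iH=Ae^{\pm\mathrm i(b-a)}$,

$$(\mathsf L-\mathrm i\mathsf H)f=\bar z\,\mathsf S(zf),\qquad(\mathsf L+\mathrm i\mathsf H)f=z\,\mathsf S(\bar zf),\qquad\mathsf Sz=-\mathrm i\eta z. \tag{A.1}$$

**Lemma 1.** *For bounded $B$ and $f$, we have $\|B_Nf-\mathsf Bf\|_N=O_P(d^{-1/2})$. If $\iint B\,d\mu\,d\mu=0$, then*

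$$\langle1,B_N1\rangle_N=\langle\mathsf B1+\mathsf B^\top1,1\rangle_N+o_P(N^{-1/2}).$$

**Proof.** Given $\theta_i$, the entry $(B_Nf)_i$ is an average of $d$ independent bounded variables with mean $\mathsf Bf(\theta_i)$. This proves the first claim.

The second is Hoeffding's decomposition [12]. Its remainder is $\langle1,B'_N1\rangle_N$, where $B'(a,b)=B(a,b)-\mathsf B1(a)-\mathsf B^\top1(b)$ has zero marginals. Distinct edges contribute centered, uncorrelated terms. The variance of the remainder is therefore $O(1/(Nd))$. ∎

**Lemma 2.** *Suppose that the probability that an accurate state exists does not tend to zero. Then $\eta$ equals a constant $\Omega_0$ almost everywhere, and accurate states have the following properties.*

1. *$\Omega=\Omega_0+o_P(1)$.*
2. *For bounded $f$, $\ \|L(\varphi)f-\mathsf Lf\|_N+\|L(\varphi)^\top f-\mathsf L^\top f\|_N=o_P(1)$.*
3. *For bounded $w$ of mean zero, $\mathsf H^\top w$ has mean zero and*
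$$\langle\mathsf L^\top w,u\rangle_N=\langle\mathsf H^\top w,1\rangle_N+o_P(N^{-1/2}). \tag{A.2}$$

*If $A$ is reciprocal, then $\Omega=\Omega_0=0$, and item 3 holds for all bounded $w$.*

**Proof.** Since $W$ is doubly stochastic, $\|F(\varphi)-F(\theta)\|_N\le2M\|u\|_N$. Lemma 1 then gives $\|\Omega-\eta\|_N=o_P(1)$. The empirical variance of $\eta$ converges to its variance, which must therefore vanish. This proves item 1.

Replacing $\varphi$ by $\theta$ changes each of $L(\varphi)f$ and $L(\varphi)^\top f$ by at most $4M\|f\|_\infty\|u\|_N$. Item 2 now follows from Lemma 1.

For item 3, note that $\langle\mathsf H^\top w,1\rangle=\Omega_0\langle w,1\rangle=0$. Taylor's formula gives

$$\frac1N\sum_i\big|F_i(\varphi)-F_i(\theta)+(L(\theta)u)_i\big|\le2M\|u\|_N^2 .$$

Pairing with $w$ and using Lemma 1, we obtain

$$\Omega\langle w,1\rangle_N=\langle w,F(\theta)\rangle_N-\langle\mathsf L^\top w,u\rangle_N+o_P(N^{-1/2}).$$

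Lemma 1, applied to the kernel $w(a)H(a,b)$, gives

$$\langle w,F(\theta)\rangle_N=\Omega_0\langle w,1\rangle_N+\langle\mathsf H^\top w,1\rangle_N+o_P(N^{-1/2}).$$

Since $\langle w,1\rangle_N=O_P(N^{-1/2})$, item 1 yields (A.2).

For reciprocal $A$, the kernel $H$ is antisymmetric and $\sum_iF_i=0$. Thus $\Omega=\Omega_0=0$, and the mean of $w$ plays no role. ∎

**Lemma 3.** *Let $p_1,p_2$ and $g_1,g_2$ be bounded real functions with nonsingular Gram matrices $\Gamma_p$ and $\Gamma_g$, and let $g_1,g_2$ have mean zero. Suppose that on events $\mathcal B_N$ there is an accurate state with*

$$\langle p_r,u\rangle_N=\langle g_r,1\rangle_N+o_P(N^{-1/2}),\qquad r=1,2.$$

*Then*

$$\limsup\mathbb P(\mathcal B_N)\le1-\exp\Big(-\frac t2\sqrt{\det\Gamma_p/\det\Gamma_g}\Big).$$

**Proof.** By Cauchy–Schwarz and the law of large numbers, the vector $\sqrt N(\langle p_r,u\rangle_N)_r$ lies within $o_P(1)$ of the ellipse $\{y:y^\top\Gamma_p^{-1}y\le t\}$. The vector $\sqrt N(\langle g_r,1\rangle_N)_r$ converges in law to a centered Gaussian with covariance $\Gamma_g$.

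The upper limit is thus at most the standard Gaussian measure of an ellipse of area $\pi t\sqrt{\det\Gamma_p/\det\Gamma_g}$. Among sets of area $\pi R^2$, the centered disc has the largest measure, namely $1-e^{-R^2/2}$. ∎

### A.2 Proof

We may assume that the probability in Theorem 1 does not tend to zero. By Lemma 2, $\eta=0$, so $\mathsf Sz=0$. The operator $\mathsf L$ is symmetric and $\mathsf H$ is antisymmetric. At a stable state $L(\varphi)$ is positive semidefinite, so item 2 of Lemma 2 shows that $\mathsf L$ is too.

In each of two cases we find functions as in Lemma 3 with $(g_1,g_2)=\pm(p_2,-p_1)$. Their Gram determinants are then equal, which proves the theorem.

**(A) $\lambda$ is not almost everywhere zero.** Because $\mu$ has a density, $z^n\to0$ weakly. Since $\mathsf A$ is compact, $\|\mathsf Sz^n\|\to\|\lambda\|>0$. There is therefore a least $k\ge1$ with $\mathsf Sz^{2k+1}\ne0$. By (A.1),

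$$(\mathsf L+\mathrm i\mathsf H)z^{2k}=0,\qquad2\mathsf Lz^{2k}=\bar z\,\mathsf Sz^{2k+1}\ne0 .$$

Write $z^{2k}=f_1+\mathrm if_2$. The first identity says that $\mathsf Hf_1=-\mathsf Lf_2$ and $\mathsf Hf_2=\mathsf Lf_1$. Antisymmetry of $\mathsf H$ gives

$$\langle f_1,\mathsf Lf_2\rangle=0,\qquad\langle f_1,\mathsf Lf_1\rangle=\langle f_2,\mathsf Lf_2\rangle .$$

The common diagonal value is positive, because $\mathsf L$ is positive semidefinite and $\mathsf Lz^{2k}\neq0$. Hence $\mathsf Lf_1$ and $\mathsf Lf_2$ are linearly independent. Equation (A.2) with $w=f_1,f_2$ supplies

$$(p_1,p_2)=(\mathsf Lf_1,\mathsf Lf_2),\qquad(g_1,g_2)=(p_2,-p_1).$$

**(B) $\lambda=0$ almost everywhere.** Now $\mathsf Az=0$. Put $x_j=e^{\mathrm i\varphi_j}$. At a stable locked state,

$$\bar x_j(A_Nx)_j=L(\varphi)_{jj}+\mathrm iF_j(\varphi)=L(\varphi)_{jj}\ge0 .$$

Using $\|x-z\|_N\le\|u\|_N$ and both parts of Lemma 1, we obtain

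$$\frac1N\sum_j|(A_Nx)_j|=\langle\bar x,A_Nx\rangle_N\le\langle1,K_N1\rangle_N+2\|u\|_N\|A_Nz\|_N+M\|u\|_N^2=o_P(N^{-1/2}).$$

Choose a bounded real $w$ with $q=\mathsf Aw\ne0$. The last display gives $\langle w,A_Nx\rangle_N=o_P(N^{-1/2})$. Expand $x_j=z_j(1+\mathrm iu_j)+O(u_j^2)$, and apply Lemma 1 to $A_Nw$ and to the kernel $w(a)A(a,b)z(b)$. This yields

$$\langle qz,1\rangle_N+\mathrm i\langle qz,u\rangle_N=o_P(N^{-1/2}),\qquad\langle qz,1\rangle=\langle w,\mathsf Az\rangle=0 .$$

Real and imaginary parts supply $(p_1,p_2)=(q\cos a,\,q\sin a)$ and $(g_1,g_2)=(-p_2,p_1)$. The functions $p_1,p_2$ are linearly independent because $\mu$ has no atoms. ∎

## B Proof of Theorems 2 and 3

From here on, $\mu$ is uniform.

### B.1 Proof of the Lower Bound

We may assume that $p_N(t)$ does not tend to zero. Lemma 2 then gives $\eta=\Omega_0$ with $|\Omega_0|\le\nu$.

Let $\Pi$ be the projection onto the space $L_0^2$ of mean-zero functions, and let $\mathsf T=\Pi\mathsf L$ act on $L_0^2$. For bounded real $f\in L_0^2$, apply the contraction inequality to the vector $f-\langle f,1\rangle_N\mathbf 1$. Item 2 of Lemma 2 gives

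$$\langle f,\mathsf Tf\rangle\ge\gamma\|f\|^2 .$$

By density this holds for all real $f\in L_0^2$, so $\mathsf T$ is invertible. The inequality is equivalent to $\|f-\mathsf Tf/(2\gamma)\|\le\|\mathsf Tf\|/(2\gamma)$. Hence

$$\Big\|\mathsf T^{-1}-\frac1{2\gamma}I\Big\|\le\frac1{2\gamma}. \tag{B.1}$$

Define $\mathsf R=\mathsf T^{-1}\Pi\mathsf H$ on $L_0^2$. By (A.1), $(\mathsf L+\mathrm i\mathsf H)z^2=-\mathrm i\Omega_0z^2$, and therefore

$$\mathsf Rz^2=\mathrm iz^2-\Omega_0\mathsf T^{-1}z^2. \tag{B.2}$$

Let $V$ be the real span of $\cos2a$ and $\sin2a$, with orthogonal projection $\Pi_V$. Let $Q$ be the quarter turn of $V$ determined by $Qz^2=\mathrm iz^2$, and put $\xi=\Omega_0/(2\gamma)$. For $f\in V$,

$$\mathsf Rf=(Q-\xi I)f-\Omega_0\Big(\mathsf T^{-1}-\frac1{2\gamma}I\Big)f .$$

The first term lies in $V$ and has norm $\sqrt{1+\xi^2}\,\|f\|$. By (B.1) and (1),

$$\|\Pi_V\mathsf Rf\|\ge\big(\sqrt{1+\xi^2}-|\xi|\big)\|f\|\ge\rho\|f\| .$$

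Both singular values of $\Pi_V\mathsf R|_V$ are thus at least $\rho$. It follows that $\|\mathsf R^\top v\|\ge\rho\|v\|$ for all $v\in V$.

Take an orthonormal basis $v_1,v_2$ of $V$, and set $w_r=(\mathsf T^\top)^{-1}v_r$. Both $\mathsf L^\top$ and $\mathsf H^\top$ preserve $L_0^2$, so

$$p_r:=\mathsf L^\top w_r=v_r,\qquad g_r:=\mathsf H^\top w_r=\mathsf R^\top v_r .$$

Hence $\det\Gamma_p=1$ and $\det\Gamma_g\ge\rho^4$. Approximate $w_1,w_2$ in $L_0^2$ by bounded functions, and apply (A.2) and Lemma 3. The Gram matrices converge, which proves Theorem 2(a). ∎

**Allowing transient growth.** Suppose that contraction is replaced by the weaker condition that $(I-P)L(\varphi)$ has an inverse of norm at most $\tau$ on $\mathbf 1^\perp$. Item 2 of Lemma 2 then bounds both $\mathsf T$ and $\mathsf T^\top$ below by $1/\tau$, so $\|\mathsf T^{-1}\|\le\tau$. If $\nu\tau<1$, equation (B.2) gives the same conclusion with $1-\nu\tau$ in place of $\rho$. In particular, the floor at zero shift persists.

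### B.2 Construction of the Rules

We prescribe the eigenvalues $s_l$ of $\mathsf S$ on the modes $z^{2l+1}$. Fix constants $\Omega_0\in\mathbb R$ and $\lambda>0$, and choose complex numbers

$$s_0=-\mathrm i\Omega_0,\quad s_1,\ \dots,\ s_{m-1},\quad s_m=\lambda .$$

For $1\le l\le m$, put $\kappa_l=(s_l+s_{l-1})/2$ and $h_l=\mathrm i(s_l-s_{l-1})/2$. Assume that $0<\Re\kappa_l\le\lambda$. The associated rule is

$$A(a,b)=2\Re\sum_{l=0}^{m-1}(\lambda-s_l)\,e^{\mathrm i(2l+1)(a-b)}. \tag{B.3}$$

**Lemma 4.** *Let the graphs be dense, and put $\gamma_0=\min\{c\lambda,\Re\kappa_1,\dots,\Re\kappa_m\}$. With probability tending to one, the rule (B.3) has a locked state with shift $\Omega_0+o_P(1)$ that contracts at rate $\gamma_0-o_P(1)$. Its error satisfies $|\sqrt N\mathcal E-X_N|\le Y_N+o_P(1)$, where $X_N,Y_N\ge0$ and*

$$X_N^2\Rightarrow\sum_{l=1}^m\Big|\frac{h_l}{\kappa_l}\Big|^2\chi^2_{2,l},\qquad\mathbb EY_N^2\le\frac{2(N/d-1)}{c^2\lambda^2}\sum_{l=1}^m|h_l|^2+o(1).$$

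*Here the $\chi^2_{2,l}$ are independent $\chi_2^2$ variables.*

**Proof.** Set $\kappa_0=0$, $h_0=\Omega_0$, $\kappa_{-l}=\bar\kappa_l$ and $h_{-l}=\bar h_l$. Let $\zeta_j=e^{2\mathrm i\theta_j}$, $D=\operatorname{diag}(\zeta_j)$ and $W_l=D^lWD^{-l}$. Expanding (B.3) gives

$$K_N=\sum_{|l|\le m}(\lambda-\kappa_l)W_l,\qquad F(\theta)=\Omega_0\mathbf 1+r,\qquad r=\sum_{l\ne0}h_lW_l\mathbf 1 .$$

For $l\ne0$, Hoeffding's inequality and a union bound give $\|W_l\mathbf 1\|_\infty=O_P(\sqrt{\log N/N})$. The same bound holds for $\|r\|_\infty$. Moreover,

$$L(\theta)=\lambda I-K_N+\Delta,$$

where $\Delta$ is diagonal and $\|\Delta\|=o_P(1)$.

**(A) Contraction.** For $n\ne0$, we have $\mathbb E\|WD^nW\|_{\mathrm{HS}}^2=N/d^2\to0$. Thus $\|W_kW_l\|=o_P(1)$ for $k\ne l$.

On real vectors in $\mathbf 1^\perp$, the quadratic form of $K_N$ is that of $\sum_lE_l$, where

$$E_0=\lambda(I-P)W,\qquad E_l=(\lambda-\Re\kappa_l)W_l\quad(l\ne0).$$

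These matrices are Hermitian and have norm at most $\lambda-\gamma_0$. The product of any two distinct ones is $o_P(1)$. For each fixed $n$, it follows that

$$\Big\|\sum_lE_l\Big\|^n=\Big\|\Big(\sum_lE_l\Big)^n\Big\|\le(2m+1)(\lambda-\gamma_0)^n+o_P(1).$$

Since $n$ is arbitrary, $\|\sum_lE_l\|\le\lambda-\gamma_0+o_P(1)$. Therefore $L(\theta)$ satisfies the contraction inequality with rate $\gamma_0-o_P(1)$.

**(B) Existence.** Let $T_N=(I-P)L(\theta)$ act on $\mathbf 1^\perp$. With probability tending to one, $\|T_N^{-1}\|\le2/\gamma_0$. If $T_Nf=g$, then

$$(\lambda I+\Delta)f=g+K_Nf+PL(\theta)f .$$

The entries of $K_N$ are $O(1/N)$, and $\|L(\theta)\|\le2M$. The last two terms are therefore $O(\|f\|_N)$ in the maximum norm. Hence $T_N^{-1}$ is bounded in that norm too, uniformly in $N$.

Write $F(\theta+u)=F(\theta)-L(\theta)u+\mathcal N(u)$. For $u\perp\mathbf 1$, locking is equivalent to

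$$u=T_N^{-1}(I-P)\big(r+\mathcal N(u)\big).$$

On the ball $\|u\|_\infty\le N^{-1/3}$, the remainder $\mathcal N$ is $O(N^{-2/3})$ and has Lipschitz constant $O(N^{-1/3})$. With probability tending to one, Banach's fixed point theorem gives a solution in this ball, and

$$u=T_N^{-1}(I-P)r+O(N^{-2/3}). \tag{B.4}$$

Its shift is $\Omega_0+o_P(1)$. Since $\|L(\theta+u)-L(\theta)\|=O(N^{-1/3})$, it has the stated contraction rate.

Because $u$ is uniformly small and has mean zero, no rotation reduces its error. Reflection gives an error bounded away from zero, since $\frac1N\sum_j\zeta_j\to0$. Thus $\mathcal E=\|u\|_N$ with probability tending to one.

**(C) Solution of the linear equation.** For $l\ne0$, let $C_l=\lambda I-(\lambda-\kappa_l)W$. This normal matrix acts as $\kappa_l$ on $\mathbf 1$. On $\mathbf 1^\perp$ its eigenvalues have real part at least $c\lambda$. Hence

$$G_l:=C_l^{-1}W=\frac{P}{\kappa_l}+U_l,\qquad\|U_l\|_{\mathrm{HS}}^2\le\frac{N/d-1}{c^2\lambda^2}.$$

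We have $\lambda G_l=W+(\lambda-\kappa_l)WC_l^{-1}W$, and the rows of $W$ have Euclidean norm $d^{-1/2}$. All entries of $G_l$ and $U_l$ are therefore $O(1/N)$.

Put $v_l=D^lG_lD^{-l}\mathbf 1$ and $v=\sum_{l\ne0}h_lv_l$. Then $\mathbb E\|v_l\|_N^2=\|G_l\|_{\mathrm{HS}}^2/N=O(1/N)$, and

$$\big(\lambda I-(\lambda-\kappa_l)W_l\big)v_l=W_l\mathbf 1 .$$

For $k\ne l$,

$$|(W_kv_l)_i|=\Big|\sum_{j,j'}W_{ij}(G_l)_{jj'}\,\zeta_j^{\,l-k}\zeta_{j'}^{-l}\Big| .$$

Each term is $O(N^{-2})$, so those with $j=j'$ sum to $O(1/N)$. The other terms are centered, and terms belonging to different unordered pairs are uncorrelated. Thus $\|W_kv_l\|_N=O_P(1/N)$.

In the norm $\|\cdot\|_N$, it follows that $L(\theta)v=r+o_P(N^{-1/2})$ and $Pv=PWv=O_P(1/N)$. Comparison with (B.4) gives $\|u-v\|_N=o_P(N^{-1/2})$.

**(D) The limit law.** Let $Z_l=\frac1N\sum_j\zeta_j^{-l}$. Split $v=v'+v''$, where

$$v'=\sum_{l\ne0}\frac{h_l}{\kappa_l}Z_lD^l\mathbf 1,\qquad v''=\sum_{l\ne0}h_lD^lU_lD^{-l}\mathbf 1 .$$

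Set $X_N=\sqrt N\|v'\|_N$ and $Y_N=\sqrt N\|v''\|_N$. The vectors $D^l\mathbf 1$ are asymptotically orthonormal. By the central limit theorem, the variables $2N|Z_l|^2$ for $1\le l\le m$ converge jointly to independent $\chi_2^2$ variables. This gives the limit of $X_N^2$.

The diagonal terms of $\mathbb EY_N^2$ sum to $\sum_{l\ne0}|h_l|^2\|U_l\|^2_{\mathrm{HS}}$. A cross term with $k\ne l$ contains the factor $\mathbb E[\zeta_i^{\,l-k}\zeta_j^{k}\zeta_{j'}^{-l}]$, which vanishes unless $i=j=j'$. The cross terms therefore contribute $O(1/N)$. ∎

### B.3 Proof of Sharpness

**Theorem 2(b).** Suppose first that $\nu>0$. Choose $\gamma'>\gamma$ and $0<\nu'<\nu$ so that the corresponding solution $\rho'$ of (1) is close to $\rho$. Set

$$s_0=-\mathrm i\nu',\qquad s_1=2\gamma'-\mathrm i\gamma'(\rho'+1/\rho').$$

Then $\kappa_1=\gamma'(1-\mathrm i/\rho')$ and $h_1=\mathrm i\gamma'(1-\mathrm i\rho')$, so $|h_1/\kappa_1|=\rho'$. If $\nu=0$, take instead $s_0=0$ and $s_1=2\gamma'$, which gives $|h_1/\kappa_1|=1=\rho$.

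Choose $\lambda\ge2\gamma'/c$, and place $s_1,\dots,s_m=\lambda$ at equal steps along a line segment. Then $\gamma_0=\gamma'$. For $l\ge2$ we have $2\gamma'\le\Re\kappa_l\le\lambda$, and

$$\sum_{l=2}^m|h_l|^2=\frac{|\lambda-s_1|^2}{4(m-1)} .$$

Take $\lambda$ large and then $m$ large. This makes both $\limsup\mathbb EY_N^2$ and $\sum_{l\ge2}|h_l/\kappa_l|^2$ arbitrarily small.

With probability tending to one, the state of Lemma 4 contracts at rate $\gamma$ and has $|\Omega|\le\nu$. When $\nu=0$, all $s_l$ are real, so the rule is reciprocal and the shift is exactly zero. The claim follows from Markov's inequality and the uniform continuity of the distribution function of $\rho\sqrt{\chi_2^2}$. ∎

**Theorem 3.** On complete graphs we may take $c=1/2$. Since $N/d\to1$, we have $Y_N=o_P(1)$. The choice $s_l=-\frac{\mathrm i}2e^{\mathrm i\pi l/(2m)}$ turns (B.3) into (2). It gives

$$\Omega_0=\lambda=\tfrac12,\qquad\gamma_0=\tfrac14\sin\frac{\pi}{2m},\qquad\Big|\frac{h_l}{\kappa_l}\Big|=\tan\frac{\pi}{4m}.$$

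The cosine rule corresponds to $m=1$, $s_0=0$ and $s_1=\frac12$. Lemma 4 proves both statements. ∎

## C Proof of Theorem 4

**(a)** If $\eta$ is not constant, the probability tends to zero by Lemma 2. Assume therefore that $\eta$ is constant.

Suppose that $\mathsf H^\top w=0$ for every bounded $w$ of mean zero. Then $H(a,b)=g(b)$ almost everywhere for some function $g$. The bound $|g(b)|\le M|\sin(b-a)|$, valid for almost every $(a,b)$, forces $g=0$. Hence $A=0$ almost everywhere, contrary to the hypothesis.

We may thus fix a bounded real $w$ of mean zero with $\mathsf H^\top w\ne0$. By (A.2), an accurate state can exist only if

$$\sqrt N\,|\langle\mathsf H^\top w,1\rangle_N|\le\|\mathsf L^\top w\|\sqrt t+o_P(1).$$

The central limit theorem gives the claim with $C=\|\mathsf L^\top w\|/\|\mathsf H^\top w\|$.

**(b)** Consider a generic target $(a,b,\theta_3,\dots,\theta_N)$. The first two nodes have equal frequencies precisely when

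$$H(a,b)-H(b,a)+\sum_{j=3}^N\big[H(a,\theta_j)-H(b,\theta_j)\big]=0 .$$

Varying $\theta_3$ shows that $H(a,y)-H(b,y)$ has the same value $\beta(a,b)$ for all admissible $y$. Thus

$$H(a,b)-H(b,a)+(N-2)\beta(a,b)=0 .$$

Because this holds for two values of $N$, we have $\beta=0$ and $H$ is symmetric. Changing one argument at a time, through an auxiliary generic pair, shows that $H$ is a constant $C$. Hence $A=C/\sin(b-a)$.

Conversely, this function gives $F(\theta)=C\mathbf 1$ at every generic target. It is antisymmetric, so

$$\operatorname{div}F=-\sum_{i\ne j}W_{ij}A(\theta_i,\theta_j)\cos(\varphi_j-\varphi_i)=0 .$$

The flow commutes with rotations and therefore preserves volume on the torus of phase differences. A volume-preserving flow has no asymptotically stable equilibrium. ∎
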